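# Gradient descent learning with the exact Caputo derivative and a fixed terminal: universal dynamics and an exponential lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard convergence theorem for Caputo fractional-order backpropagation (BP) treats a rescaled ordinary gradient in place of the Caputo gradient. We study the exact Caputo gradient of order $0<\alpha<1$, with the lower terminal fixed at zero.

For three-layer logistic networks with $n$ hidden neurons and $m+n$ inputs, we construct finite training sets on which $m$ weights of each neuron follow, to any given accuracy, a prescribed inward-pointing Lipschitz vector field on a cube. This holds on a box of initial weights, for all small learning rates, and for a compact set of orders simultaneously. Thus monotonicity, weak convergence and strong convergence can all fail while the weights stay bounded.

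Convexity does not help. In sufficiently high dimension, every smooth vector field on a cube is reproduced exactly by a strongly convex error with condition number arbitrarily close to one. For errors with condition number at most $\kappa\le2$, put $\Delta=(1-\alpha)(\kappa-1)$. The normalized Caputo gradient can be reduced to $2\Delta$ times its size at the terminal in $O(\log(2/\Delta))$ steps. Reducing it to $c_0\Delta$ times that size takes more than $e^{c_0d}$ oracle queries in the worst case, for every randomized algorithm, in dimension $d\ge(c_0\Delta)^{-2}$. Here $c_0>0$ is an absolute constant.

**Keywords:** Fractional calculus; Backpropagation; Caputo derivative; Universality; Oracle complexity

## 1. Introduction

A fractional derivative depends on the values of a function over a whole interval. This memory is the usual reason for bringing fractional calculus into learning algorithms: a search direction that sees part of the surrounding error surface may do better than one that sees a single point.

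Wang, Wen, Gou, Ye, and Chen (2017) proposed training feedforward networks along the Caputo gradient of the squared error. For bounded weights and a small learning rate, their theorem states that the error decreases and that the fractional gradient tends to zero (weak convergence). If there are finitely many stationary points, the weights converge as well (strong convergence). Related schemes were developed for deep and convolutional networks (Bao, Pu, & Zhang, 2018; Sheng, Wei, Chen, & Wang, 2020).

The updating formulas of Wang et al. are derived from a chain rule that fractional derivatives do not satisfy (see Tarasov, 2016). The resulting iteration multiplies each ordinary partial derivative by a nonnegative factor, and their theorem concerns that iteration. It leaves open what happens when the memory is retained.

For the exact Caputo gradient, Shin, Darbon, and Karniadakis (2021) proved convergence results on quadratic functions. Aggarwal (2024) treated smooth functions with a moving terminal whose distance from the iterate shrinks with the gradient. Shaw, Ansary, Ganesan, and Ragulskis (2026) analyzed a line-search variant under bounds on a Hessian associated with the fractional gradient. The recognized drawback of a fixed terminal is bias: the limit is a fractional stationary point, which need not be a minimizer (Wei, Kang, Yin, & Wang, 2020). Tarasov (2005) observed that fractional gradient systems need not be gradient systems.

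We show that the difficulty goes far beyond bias. There may be no limit, and no efficient method may be able to approach a fractional stationary point. The contributions, all for $0<\alpha<1$ and terminal zero, are the following.

(1) *Exact Caputo training of logistic BP networks is dynamically universal* (Theorem 4.1).

On a suitable box of weights, the error landscape and the motion of selected hidden weights can be prescribed independently, to any accuracy. One training set can assign different dynamics to a continuum of orders.

(2) *Universality persists, in exact form, for almost perfectly conditioned convex errors in high dimension* (Theorem 4.2).

(3) *On such errors, no algorithm finds accurate zeros of the normalized Caputo gradient efficiently* (Theorem 4.3).

In high dimension, the worst-case oracle cost jumps from logarithmic to exponential at relative accuracy of order $(1-\alpha)(\kappa-1)$. We locate the jump up to an absolute constant. The lower bound covers momentum, line searches, adaptive steps and higher-order methods.

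Several ideas come from elsewhere. The control of a fractional derivative by distant values is due to Dipierro, Savin, and Valdinoci (2017), and for the Caputo derivative to Bucur (2017) and Carbotti, Dipierro, and Valdinoci (2018). Lemma A.1 gives a version for all coordinates and a continuum of orders at once. Universality results of a similar spirit are known for competing species (Smale, 1976) and for learning in games (Andrade, Frongillo, & Piliouras, 2021).

Exponential bounds for Brouwer fixed points go back to Hirsch, Papadimitriou, and Vavasis (1989), and in the Euclidean norm to Rubinstein (2016). Bernasconi, Castiglioni, Celli, and Hollender (2026) use a smooth version for min-max problems. Our hard map combines the hidden path of these works with the fan of triangles of Lin and Sternfeld (1985) and a chain argument of the kind used by Carmon, Duchi, Hinder, and Sidford (2020). The main new step is Lemma A.2, which stores such a map in the memory of a single convex function at a cost in curvature that is independent of the dimension.

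Section 2 fixes the definitions and Section 3 describes the algorithms. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and the proofs are in the Appendix.

## 2. Fractional-order derivative

Throughout, $0<\alpha<1$, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbf 1=(1,\dots,1)^T$.

**Definition 2.1** (*Caputo derivative*). For $\psi\in C^1$ and $t\ge0$,
$$D^\alpha\psi(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-\tau)^{-\alpha}\psi'(\tau)\,d\tau .$$

The substitution $\tau=st$ gives
$$D^\alpha\psi(t)=\rho(t)\,T\psi(t),\qquad \rho(t)=\frac{t^{1-\alpha}}{\Gamma(2-\alpha)},\qquad T\psi(t)=\int_0^1\psi'(st)\,\nu(ds),\tag{1}$$
where $\nu(ds)=(1-\alpha)(1-s)^{-\alpha}ds$. This is a probability measure with mean
$$\mu=\frac1{2-\alpha}\in\left(\tfrac12,1\right).$$

**Definition 2.2** (*Caputo gradient*). For $E\in C^1(\mathbb R^d)$, put
$$T_iE(\mathbf w)=\int_0^1\partial_iE(w_1,\dots,sw_i,\dots,w_d)\,\nu(ds),\qquad D_i^\alpha E(\mathbf w)=\rho(w_i)T_iE(\mathbf w).\tag{2}$$
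The Caputo gradient $D^\alpha E=(D_i^\alpha E)_i$ is defined on $[0,\infty)^d$. The normalized Caputo gradient $TE=(T_iE)_i$ is defined on $\mathbb R^d$.

The normalization is that of Shin et al. (2021). In $(0,\infty)^d$ the two gradients have the same zeros, the *$\alpha$-order stationary points*. Normalizing removes the trivial zeros caused by $\rho(0)=0$. In particular, $TE(\mathbf 0)=\nabla E(\mathbf 0)$.

## 3. Algorithm description

Consider a network with $p$ inputs, $n$ hidden neurons and one output, with activation $\sigma(t)=1/(1+e^{-t})$ in both layers. Its weights are $\mathbf w=(\mathbf u,\mathbf v_1,\dots,\mathbf v_n)$, where $\mathbf u\in\mathbb R^n$ and $\mathbf v_i\in\mathbb R^p$. A training set $\{\mathbf x^j,O^j\}_{j=1}^J$, in which repetitions are allowed, has error
$$E(\mathbf w)=\frac12\sum_{j=1}^J\Big(O^j-\sigma\Big(\sum_{i=1}^nu_i\,\sigma(\mathbf v_i\cdot\mathbf x^j)\Big)\Big)^2.\tag{3}$$

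### 3.1. BP algorithms based on the ordinary gradient

Classical BP with learning rate $\eta>0$ is $\mathbf w^{k+1}=\mathbf w^k-\eta\nabla E(\mathbf w^k)$. Formulas (20) and (24) of Wang et al. (2017) give
$$w_i^{k+1}=w_i^k-\eta\,\rho(w_i^k-c)\,\partial_iE(\mathbf w^k),\tag{4}$$
where the terminal $c$ is the smallest weight. For $c=0$, this amounts to replacing $\nu$ in (2) by a point mass at $s=1$.

### 3.2. BP algorithm based on the exact Caputo derivative

We study
$$\mathbf w^{k+1}=\mathbf w^k-\eta\,D^\alpha E(\mathbf w^k).\tag{5}$$
This is the rule (14)–(15) of Wang et al. with $c=0$, before their chain rule is applied.

Our network examples also fit their choice of $c$. Append an input that is zero in every sample, and initialize its weights at zero. These weights never move, and all other weights will stay positive, so the smallest weight is always zero.

## 4. Main results

Fix $m,n\ge1$, and let $p=m+n$ and $Q=[1,2]^m$. Write $\boldsymbol\xi_i$ for the first $m$ components of $\mathbf v_i$. The behavior to be imitated is described by the following data, for $i=1,\dots,n$.

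(A1) $\mathcal A\subset(0,1)$ is a compact set of orders.

(A2) $X_i:\mathcal A\times Q\to\mathbb R^m$ is continuous, and Lipschitz in $\boldsymbol\xi$ uniformly in $\alpha$. It points strictly into $Q$: its $l$th component is positive where $\xi_l=1$ and negative where $\xi_l=2$.

(A3) $U_i:Q\to(-\infty,0)$ is Lipschitz.

No relation between $X_i$ and $U_i$ is assumed. Let $\phi_{i,\alpha}^t$, $t\ge0$, be the flow of $X_i(\alpha,\cdot)$.

**Theorem 4.1.** *Assume (A1)–(A3) and let $\varepsilon>0$. There exist a finite training set in $[-1,1]^p\times\{0,1\}$, numbers $\lambda,\eta_0>0$, and a compact box $W$ of positive weights, with nonempty interior and with each $\boldsymbol\xi_i$ ranging over $Q$, such that the following holds. For every $\alpha\in\mathcal A$, $0<\eta\le\eta_0$ and $\mathbf w^0\in W$, the error (3) and the sequence (5) satisfy:*

(i) *$\mathbf w^k\in W$ for all $k$;*

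(ii) *$\|\boldsymbol\xi_i^{k+l}-\phi_{i,\alpha}^{\,l\lambda\eta}(\boldsymbol\xi_i^k)\|\le\varepsilon$ for all $i$ and all $k,l\ge0$ with $l\lambda\eta\le1/\varepsilon$;*

(iii) *whenever $k\lambda\eta\ge\varepsilon$,*
$$\Big|\frac{E(\mathbf w^k)-J/8}{\lambda}-\alpha(2-\alpha)\sum_{i=1}^nU_i(\boldsymbol\xi_i^k)\Big|\le\varepsilon;$$

(iv) *every $\alpha$-order stationary point in $W$ has $\|X_i(\alpha,\boldsymbol\xi_i)\|\le\varepsilon$ for all $i$.*

Statement (ii) holds on every time window, however late, so it controls the whole infinite run.

We now turn to convex errors. For $1<\kappa\le2$, let
$$\mathcal F_{d,\kappa}=\{E\in C^\infty(\mathbb R^d):\ I\preceq\nabla^2E\preceq\kappa I\ \text{everywhere}\},\qquad \Delta=(1-\alpha)(\kappa-1).$$
The class is translation invariant, so the next two theorems apply to any fixed terminal after a shift.

**Theorem 4.2.** *Let $0<\alpha<1$ and $1<\kappa\le2$, and let $X:\mathbb R^m\to\mathbb R^m$ be smooth. There exist $d$, an error $E\in\mathcal F_{d,\kappa}$, and an affine injection $\iota:\mathbb R^m\to\mathbb R^d$ taking $[-1,1]^m$ into $(0,\infty)^d$, such that:*

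(i) *for every $\eta>0$ and $\boldsymbol\xi\in[-1,1]^m$,*
$$\iota(\boldsymbol\xi)-\eta D^\alpha E(\iota(\boldsymbol\xi))=\iota(\boldsymbol\xi+\eta X(\boldsymbol\xi));$$

(ii) *on a neighborhood of $\iota([-1,1]^m)$, each step of (5) with $\eta\le\frac12$ multiplies the maximum-norm distance to $\iota(\mathbb R^m)$ by at most $1-\eta/4$.*

The last theorem concerns arbitrary algorithms. A *query* at $\mathbf w\in\mathbb R^d$ returns $E$ and all its partial derivatives, of all orders, along all $d$ coordinate lines through $\mathbf w$. One query therefore determines the coordinatewise Caputo, Riemann–Liouville and Grünwald–Letnikov derivatives at $\mathbf w$, for every order and terminal. Algorithms may be adaptive and randomized, and the output counts as a query.

**Theorem 4.3.** *There is an absolute constant $c_0>0$ such that the following holds for all $0<\alpha<1$ and $1<\kappa\le2$.*

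(i) *Let $\gamma=1-\mu$. For every $d$ and $E\in\mathcal F_{d,\kappa}$, the iteration*
$$\mathbf w^0=\mathbf 0,\qquad \mathbf w^{k+1}=\mathbf w^k-\frac{\nabla E(\mathbf w^k)-\gamma\mathbf w^k}{\kappa-\gamma}$$
*satisfies $\|TE(\mathbf w^k)\|\le\big(\Delta+(2/3)^k\big)\|TE(\mathbf 0)\|$.*

(ii) *Let $d\ge(c_0\Delta)^{-2}$. For every algorithm making at most $e^{c_0d}$ queries, there is an $E\in\mathcal F_{d,\kappa}$ with an $\alpha$-order stationary point in $[\frac78,\frac98]^d$ such that, with probability at least $1-e^{-c_0d}$, every query $\mathbf w$ satisfies*
$$\|TE(\mathbf w)\|>c_0\Delta\,\|TE(\mathbf 0)\|.$$

The method in (i) evaluates no fractional derivative. By (ii), improving its limiting accuracy by a large enough absolute factor costs exponentially many queries, even when all fractional derivatives are available. Since $\|D^\alpha E(\mathbf w)\|\ge\min_i\rho(w_i)\,\|TE(\mathbf w)\|$, the lower bound also applies to $D^\alpha E$ at points whose coordinates stay away from the terminal.

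## 5. Examples

The following examples are consequences of the theorems and involve no simulation.

### 5.1. Failure of monotonicity and convergence

Take $m=2$ and any $n$, and use the coordinate $\boldsymbol\zeta=4(\boldsymbol\xi-\frac32\mathbf 1)\in[-2,2]^2$. Let every $X_i$ be the field
$$\dot{\boldsymbol\zeta}=(1-\|\boldsymbol\zeta\|^2)\boldsymbol\zeta+(-\zeta_2,\zeta_1)^T,$$
which satisfies (A2). Let $U_1=\zeta_1-3$, and $U_i=-1$ for $i\ge2$.

The flow preserves the set $\{\|\boldsymbol\zeta\|\ge\frac12\}$, attracts it uniformly to the unit circle, and rotates at unit speed. Start the first neuron in this set, and take $\varepsilon$ and $\eta$ small. Apply Theorem 4.1(ii) to successive windows of a fixed, sufficiently large length. Each window ends in the same set, and within each window $\zeta_1$ rises above $\frac12$ and falls below $-\frac12$.

By (iii), the error oscillates forever. Hence it is neither monotone nor convergent, the weights do not converge, and $D^\alpha E(\mathbf w^k)\not\to\mathbf 0$. Yet the weights are bounded, and by (iv) they remain in a compact set without stationary points. All four conclusions of the theorem of Wang et al. (2017) thus fail when (4) is replaced by (5), however small the learning rate.

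### 5.2. Arbitrary dependence on the order

Let $\pi:\mathcal A\to[-1,1]$ be continuous. Take $m=1$ and
$$U_i(\xi)=-\frac1n e^{S(\xi-3/2)},\qquad X_i(\alpha,\xi)=\frac32+\frac1S\log\frac{2-\pi(\alpha)}{\alpha(2-\alpha)}-\xi ,$$
with $S$ large enough for (A2). At the attracting equilibrium, $\alpha(2-\alpha)\sum_iU_i=\pi(\alpha)-2$.

By (ii) and (iii), the long-run training error, as a function of $\alpha$, approximates $\pi$ uniformly after one increasing affine change of scale. The data, initial weights and learning rate are the same for all orders. In particular, every ranking of the orders $\frac19,\dots,\frac89$ occurs for (5) on some training set.

### 5.3. Chaos on a convex error

Fix $\eta>0$, and apply Theorem 4.2 to $X(\xi)=(1-2\xi^2-\xi)/\eta$. On an invariant segment, (5) is then exactly the chaotic map $\xi\mapsto1-2\xi^2$. In sufficiently high dimension this happens, for instance, with $\alpha=0.99$, $\kappa=1.01$ and $\eta=10^{-3}$. Ordinary gradient descent with that learning rate converges linearly on the same error.

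## 6. Conclusions

With a fixed terminal, the exact Caputo gradient can produce arbitrary dynamics: approximately on logistic BP networks, and exactly on well-conditioned convex errors. On the latter, the worst-case cost of approaching its normalized zeros becomes exponential below relative accuracy of order $(1-\alpha)(\kappa-1)$.

These are worst-case results. The training sets in Theorem 4.1 may be very large, they contain conflicting labels, and the output weights are small. Theorem 4.3 concerns black-box convex errors rather than explicitly given networks. The results do not contradict convergence theorems for (4), for quadratic errors, or for terminals that follow the iterate. They show that a dimension-independent theory for a fixed terminal needs assumptions beyond smoothness, strong convexity and bounded weights.

## Appendix

Auxiliary symbols in the proof of Theorem 4.1 are local to that proof. We begin with an approximation lemma.

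**Lemma A.1.** *Let $\mathcal A\subset(0,1)$ be compact, $R>1$ and $\Omega=[1,R]^p$. Let $P_0\in C(\Omega)$, $Y\in C(\mathcal A\times\Omega,\mathbb R^p)$ and $\theta>0$. There is a finite sum*
$$P(\mathbf v)=\frac1{8q}\sum_js_j\,\sigma(\mathbf v\cdot\mathbf x^j),\tag{6}$$
*with $q$ a positive integer, $s_j=\pm1$ and $\mathbf x^j\in[-1,1]^p$, such that $|P-P_0|<\theta$ and $\|D^\alpha P-Y(\alpha,\cdot)\|<\theta$ on $\Omega$ for all $\alpha\in\mathcal A$.*

**Proof.** *Step 1.* We claim that the functions $(\alpha,t)\mapsto D^\alpha\psi(t)$, with $\psi\in C_c^\infty(0,1)$, are dense in $C(\mathcal A\times[1,R])$. For $t\ge1$, integration by parts gives
$$D^\alpha\psi(t)=\int_0^1\frac{(t-\tau)^{-1-\alpha}}{\Gamma(-\alpha)}\psi(\tau)\,d\tau=\int_0^1\psi(\tau)\int_0^\infty\frac{r^\alpha e^{-r(t-\tau)}}{\Gamma(-\alpha)\Gamma(1+\alpha)}\,dr\,d\tau .$$

Suppose that a finite signed measure annihilates all these functions. Divide it by $\Gamma(-\alpha)\Gamma(1+\alpha)$, call the result $\omega$, and set
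$$f(r)=\int r^\alpha e^{-rt}\,d\omega(\alpha,t).$$
The transform $\int_0^\infty e^{r\tau}f(r)\,dr$ is analytic for $\tau<1$ and vanishes on $(0,1)$. Uniqueness of the Laplace transform gives $f=0$.

The entire function $z\mapsto\int\exp(\alpha z-te^z)\,d\omega$ therefore vanishes on $\mathbb R$, and hence everywhere. At $z=\log r+2\pi\mathrm i k$ we obtain
$$\int e^{2\pi\mathrm i k\alpha}\,r^\alpha e^{-rt}\,d\omega=0\qquad(k\in\mathbb Z,\ r>0).$$
Since $\mathcal A$ is a compact subset of $(0,1)$, trigonometric polynomials are dense in $C(\mathcal A)$. Thus $\int g(\alpha)e^{-rt}d\omega=0$ for all $g\in C(\mathcal A)$ and $r>0$. The Stone–Weierstrass theorem gives $\omega=0$, and the Hahn–Banach theorem proves the claim.

*Step 2.* By approximation, we may assume $P_0\in C_c^\infty((0,\infty)^p)$. By Step 1 and the Stone–Weierstrass theorem, each $Y_l-D_l^\alpha P_0$ is uniformly approximable on $\mathcal A\times\Omega$ by finite sums
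$$\sum_jD^\alpha\psi_{lj}(v_l)\,\pi_{lj}(\mathbf v).$$
Here $\psi_{lj}\in C_c^\infty(0,1)$, and $\pi_{lj}$ is a smooth function of the variables other than $v_l$, compactly supported in $(0,\infty)^{p-1}$. Put
$$P_1=P_0+\sum_{l,j}\psi_{lj}(v_l)\pi_{lj}(\mathbf v).$$
A term with index $l$ vanishes wherever $v_l\ge1$. On $\Omega$, it therefore contributes neither to $P_1$ nor to $D_{l'}^\alpha P_1$ for $l'\ne l$. Hence $P_1=P_0$ on $\Omega$, and $D^\alpha P_1$ is as close to $Y$ as desired.

*Step 3.* By (2), it suffices to approximate $P_1$ in $C^1([0,R]^p)$ by sums (6). We use the differentiation argument of Leshno, Lin, Pinkus, and Schocken (1993). The closed span of the functions $\sigma(\mathbf v\cdot\mathbf x)$, $\mathbf x\in[-1,1]^p$, contains their $\mathbf x$-derivatives at $\mathbf x=\mathbf 0$. All odd Taylor coefficients of $\sigma(t)=\frac12+\frac12\tanh(t/2)$ are nonzero, so the closed span contains all odd polynomials.

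These approximate the odd smooth function $P_1(\mathbf v)-P_1(-\mathbf v)$ in $C^1$, and that function equals $P_1$ on $[0,R]^p$. Finally, take rational coefficients with a common denominator $8q$ and repeat terms. ∎

**Construction for Theorem 4.1.** Put
$$K=\sigma(-1)^2,\qquad r_i=\sqrt{-2U_i/K},\qquad z_i^*=(2-\alpha)\,r_i(\boldsymbol\xi_i).$$
Let $r_->0$ and $r_+$ be the minimum and maximum of all the $r_i$, and let $Z=[r_-/2,\,3r_+]$. Below, $C$ denotes constants depending only on the data in (A1)–(A3), and $\theta\in(0,\varepsilon)$ is small.

Write $\mathbf v_i=(\boldsymbol\xi_i,\mathbf b_i)$ with $\mathbf b_i\in\mathbb R^n$. For $R\ge4$, define the pairwise disjoint boxes
$$B_i=\{\mathbf b\in\mathbb R^n:\ b_i\in[1,1+1/R],\ \ b_l\in[R-1,R]\ \text{for }l\ne i\},$$
and let $\widetilde W=Z^n\times\prod_i(Q\times B_i)$.

Given a sum (6) and a positive integer $M$, the training set consists of:

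- each input $\mathbf x^j$ of (6), with label $(1+s_j)/2$;
- each input $-\mathbf e_{m+l}$, $1\le l\le n$, taken $qM$ times with label $0$ and $qM$ times with label $1$.

Set $\beta=8/M$, $\lambda=q\beta$ and $\mathbf u=\beta\mathbf z$. Let $W$ be the corresponding image of $\widetilde W$, and define $H_\beta$ by $E=J/8+\lambda H_\beta(\mathbf z,\mathbf v_1,\dots,\mathbf v_n)$.

A sample with label $(1+s)/2$ and output $y$ contributes $\frac18-\frac s2(y-\frac12)+\frac12(y-\frac12)^2$ to $E$. Also, $(\sigma(\beta t)-\frac12)/\beta\to t/4$ in $C^1$ on bounded sets as $\beta\to0$. Hence, as $M\to\infty$,
$$H_\beta\to H=\frac12\sum_{l=1}^n\Big(\sum_{i=1}^nz_i\,\sigma(-b_{il})\Big)^2-\sum_{i=1}^nz_iP(\mathbf v_i)\tag{7}$$
in $C^1$ on compact sets. With $h=\lambda\eta$, iteration (5) becomes
$$z_i^{k+1}=z_i^k-h\beta^{-1-\alpha}\rho(z_i^k)\,T_{z_i}H_\beta,\qquad \mathbf v_i^{k+1}=\mathbf v_i^k-h\,D^\alpha_{\mathbf v_i}H_\beta .\tag{8}$$

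We choose the parameters in the following order.

First choose $R$ large. On the boxes $B_i$, the matrix of the quadratic form in (7), with entries $\sum_l\sigma(-b_{il})\sigma(-b_{i'l})$, tends uniformly to $KI$ as $R\to\infty$.

Next let $\bar{\mathbf b}_i$ be the center of $B_i$. On $Q\times B_i$ prescribe
$$P_0=Kr_i(\boldsymbol\xi),\qquad Y=\Big(\frac{X_i(\alpha,\boldsymbol\xi)}{(2-\alpha)r_i(\boldsymbol\xi)},\ \Lambda(\bar{\mathbf b}_i-\mathbf b)\Big),$$
and extend both continuously to $[1,R]^p$. The Caputo derivatives of the first term of (7) are bounded on $\mathcal A\times\widetilde W$, independently of $P$. Choose $\Lambda$ so large that, on every face of $B_i$, the inward component of $z_i\Lambda(\bar{\mathbf b}_i-\mathbf b_i)$ exceeds this bound by at least $1$.

Finally, take $P$ from Lemma A.1 with a sufficiently small error. For all large $M$, we then have on $\mathcal A\times\widetilde W$
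$$|T_{z_i}H_\beta-\mu K(z_i-z_i^*)|\le\theta^2,\tag{9}$$
$$\|D^\alpha_{\boldsymbol\xi_i}H_\beta+(z_i/z_i^*)X_i(\alpha,\boldsymbol\xi_i)\|\le\theta,\tag{10}$$
$$\Big|H_\beta-K\sum_i\big(\tfrac12z_i^2-z_ir_i(\boldsymbol\xi_i)\big)\Big|\le\theta,\tag{11}$$
and $-D^\alpha_{\mathbf b_i}H_\beta$ points strictly into $B_i$ on its faces.

**Proof to (i) of Theorem 4.1.** We have $z_i^*\in[r_-,2r_+]$ and $1/C\le z_i/z_i^*\le C$. For small $\theta$, (9), (10) and (A2) show that the update field in (8) points strictly inward on the remaining faces of $\widetilde W$ as well. By compactness, its normal component points inward in a neighborhood of each face, uniformly in $\alpha$. For fixed $M$ and all sufficiently small $h$, no step can cross a face. ∎

**Proof to (ii) of Theorem 4.1.** Let $e_i=z_i-z_i^*$, so that $|e_i|\le3r_+$. By (10) and (A3), both $\boldsymbol\xi_i$ and $z_i^*$ change by at most $Ch$ in one step.

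Assume $\theta\le K/4$. If $|e_i|\ge\theta$, then (9) shows that $T_{z_i}H_\beta$ has the sign of $e_i$ and modulus at least $K\theta/4$. By (8), we can fix $M$ so large that $z_i$ then moves in the direction of $z_i^*$ by at least $(C+3r_+/\theta)h$. Next fix $\eta_0$ so small that (i) holds, $h\le\theta$, and $e_i$ changes by at most $\theta$ in any step.

While $|e_i|\ge\theta$, it decreases by at least $3r_+h/\theta$ per step. Once it is below $\theta$, it never exceeds $2\theta$ again. Therefore
$$|e_i^k|\le2\theta\qquad\text{whenever }kh\ge\theta.\tag{12}$$

By (10) and (12),
$$\boldsymbol\xi_i^{k+1}=\boldsymbol\xi_i^k+h\big(X_i(\alpha,\boldsymbol\xi_i^k)+\mathbf f_i^k\big),$$
where $\|\mathbf f_i^k\|\le C\theta$ for $kh\ge\theta$, and $\|\mathbf f_i^k\|\le C$ always. Over any window of $l\le1/(\varepsilon h)$ steps, the terms $h\|\mathbf f_i^k\|$ sum to at most $C(1+1/\varepsilon)\theta$. The local error of Euler's method is at most $Ch^2$. The discrete Gronwall inequality bounds the distance in (ii) by $Ce^{C/\varepsilon}(1+1/\varepsilon)\theta$. This is at most $\varepsilon$ if $\theta$ was chosen small enough. ∎

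**Proof to (iii) and (iv) of Theorem 4.1.** At $z_i=z_i^*$,
$$K\big(\tfrac12z_i^2-z_ir_i\big)=-\tfrac12K\alpha(2-\alpha)r_i^2=\alpha(2-\alpha)U_i .$$
Thus (11) and (12) give (iii) with error at most $C\theta$. At a stationary point, (10) gives $\|X_i\|\le C\theta$. Both bounds are at most $\varepsilon$ for small $\theta$. ∎

**Construction of the convex errors.** For $L\ge1$, call a smooth map $\Phi:\mathbb R^d\to\mathbb R^d$ *$L$-flat* if, everywhere and for all $i,j$,
$$|\Phi_j|\le L,\qquad|\partial_i\Phi_j|\le L/d,\qquad\|\nabla^2\Phi_j\|\le L/d .$$
From now on, $\lesssim$ hides only absolute constants. Fix three smooth monotone functions on $\mathbb R$:

- $\psi_0=-1$ on $(-\infty,0]$ and $\psi_0=0$ on $[\frac12,\infty)$;
- $b=1$ on $(-\infty,\frac12]$ and $b=0$ on $[\frac34,\infty)$;
- $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

Since $T\psi_0(1)\ge1-\alpha$, the function $\psi=\psi_0/T\psi_0(1)$ satisfies
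$$T\psi(1)=1,\qquad|\psi|,\ |\psi'|,\ |\psi''|,\ |(T\psi)'|\lesssim\frac1{1-\alpha}.\tag{13}$$
For $\delta>0$, write $\mathbf x=(\mathbf w-\mathbf 1)/\delta$ and $a=(\kappa+1)/2$. Define
$$G_0(\mathbf w)=\delta\sum_j\psi(w_j)\Phi_j(\mathbf x),\qquad\Theta(\mathbf w)=\frac1{\delta^2d}\sum_jb(w_j)^2,\qquad G=\chi(\Theta)\,G_0,$$
$$E(\mathbf w)=a\Big(\frac12\|\mathbf w-\mu\mathbf 1\|^2-\mu G(\mathbf w)\Big).\tag{14}$$

**Lemma A.2.** *There is an absolute constant $c_1\in(0,\frac18]$ with the following property. If $\Phi$ is $L$-flat, $\delta\le c_1\Delta/L$ and $d\ge2/\delta^2$, then $E\in\mathcal F_{d,\kappa}$, and everywhere*
$$T_iE(\mathbf w)=a\mu\big(w_i-1-T_iG(\mathbf w)\big),\qquad|T_iG(\mathbf w)|\le\tfrac18 .\tag{15}$$
*Moreover, $TG(\mathbf w)=TG_0(\mathbf w)$ if at most $\delta^2d/2$ coordinates of $\mathbf w$ are below $\frac34$.*

**Proof.** Put $n_0=\delta^2d\ge2$ and $\ell=L/(1-\alpha)$. We need only estimate $G$ where $\Theta\le2$. There, at most $2n_0$ indices have $w_j\le\frac12$, and $\psi$ and its derivatives vanish at all other $w_j$. We have
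$$\partial_iG_0=\delta\psi'(w_i)\Phi_i(\mathbf x)+\sum_j\psi(w_j)\,\partial_i\Phi_j(\mathbf x).\tag{16}$$
The first term is $\lesssim\ell\delta$ and is nonzero for at most $2n_0$ indices. The second is $\lesssim\ell n_0/d=\ell\delta^2$. Therefore
$$|G_0|\lesssim\ell\delta n_0,\qquad\|\nabla G_0\|_\infty\lesssim\ell\delta,\qquad\|\nabla G_0\|\lesssim\ell\delta\sqrt{n_0}.$$

With $S_{ji}=\psi'(w_j)\partial_i\Phi_j$,
$$\nabla^2G_0=\delta\operatorname{diag}\big(\psi''(w_i)\Phi_i\big)+S+S^T+\delta^{-1}\sum_j\psi(w_j)\nabla^2\Phi_j .$$
The Frobenius norm of $S$ is $\lesssim\ell\sqrt{n_0d}/d=\ell\delta$. The last term has norm $\lesssim\ell n_0/(\delta d)=\ell\delta$. Thus $\|\nabla^2G_0\|\lesssim\ell\delta$.

Since $\partial_i\Theta=2b(w_i)b'(w_i)/n_0$ and $\sum_ib(w_i)^2\le2n_0$,
$$\|\nabla\Theta\|_\infty\lesssim n_0^{-1},\qquad\|\nabla\Theta\|\lesssim n_0^{-1/2},\qquad\|\nabla^2\Theta\|\lesssim n_0^{-1}.$$
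The product rule now gives
$$\|\nabla G\|_\infty,\ \|\nabla^2G\|\lesssim\ell\delta\le c_1(\kappa-1).$$
For small $c_1$, both norms are at most $(\kappa-1)/8$. This proves $E\in\mathcal F_{d,\kappa}$, and (15) follows from (2).

Under the last hypothesis, $\Theta\le(n_0/2+1)/n_0\le1$ on every coordinate line through $\mathbf w$. So $G=G_0$ on those lines. ∎

**Proof to Theorem 4.2.** Let $d=mM$ with $M\ge2$, and split the coordinates into blocks $I_1,\dots,I_m$ of size $M$. Put $\iota(\boldsymbol\xi)_j=1+\delta\xi_l$ for $j\in I_l$. Take a smooth cutoff $\omega$ equal to $1$ on $[-1,1]^m$ and supported in $(-2,2)^m$, and set
$$f_l(\boldsymbol\xi)=\frac{\omega(\boldsymbol\xi)}{T\psi(1+\delta\xi_l)}\Big(\xi_l+\frac{X_l(\boldsymbol\xi)}{a\mu\,\rho(1+\delta\xi_l)}\Big).$$
For all small $\delta$, these functions are smooth, with $C^2$ norms bounded independently of $\delta$.

Let $\bar{\mathbf x}^{(j)}\in\mathbb R^m$ be the vector of block averages of $\mathbf x$, computed with coordinate $j$ omitted. Define $\Phi_j(\mathbf x)=f_l(\bar{\mathbf x}^{(j)})$ for $j\in I_l$. The averaging matrix has entries and squared operator norm at most $1/(M-1)$. So $\Phi$ is $L$-flat with $L$ independent of $\delta$ and $M$. Choose $\delta$ small and then $M$ large, so that Lemma A.2 applies.

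If $\|\mathbf x\|_\infty\le2$, then all $w_j\ge\frac34$. On the $j$th coordinate line through $\mathbf w$, only the $j$th term of $G_0$ survives, and $\Phi_j$ is constant. Hence
$$D_j^\alpha E(\mathbf w)=a\mu\delta\,\rho(w_j)\big(x_j-T\psi(w_j)\Phi_j(\mathbf x)\big).\tag{17}$$
At $\mathbf w=\iota(\boldsymbol\xi)$ with $\boldsymbol\xi\in[-1,1]^m$, this equals $-\delta X_l(\boldsymbol\xi)$ for $j\in I_l$. This proves (i).

For $j,j'$ in the same block, $|\Phi_j-\Phi_{j'}|=O(|x_j-x_{j'}|/M)$. By (17) and the mean value theorem, on $\|\mathbf x\|_\infty\le2$,
$$D_j^\alpha E-D_{j'}^\alpha E=\big(a\mu\rho(1)+O(\delta+1/M)\big)(w_j-w_{j'}),$$
with constants independent of $\delta$ and $M$. Since $a\mu\rho(1)=a/\Gamma(3-\alpha)\in(\frac12,\frac32)$, the factor lies in $[\frac14,2]$ for small $\delta$ and large $M$. For $\eta\le\frac12$, each difference within a block is therefore multiplied by a number in $[0,1-\eta/4]$. The maximum-norm distance to $\iota(\mathbb R^m)$ is half the largest such difference, which proves (ii). ∎

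**Proof to (i) of Theorem 4.3.** Let $\widetilde E=E-\frac\gamma2\|\mathbf w\|^2$. Since $1\le\partial_i^2E\le\kappa$ and $\int(1-s)\,\nu(ds)=\gamma$, formula (2) gives
$$\|TE(\mathbf w)-\nabla\widetilde E(\mathbf w)\|\le\gamma(\kappa-1)\|\mathbf w\|.\tag{18}$$
The iteration is gradient descent on $\widetilde E$, whose Hessian lies between $\mu I$ and $(\kappa-\gamma)I$. Thus
$$\|\nabla\widetilde E(\mathbf w^k)\|\le q^k\|\nabla E(\mathbf 0)\|,\qquad q=\frac{\kappa-1}{\kappa-\gamma}\le\frac23 .$$
Summing the step lengths gives $\|\mathbf w^k\|\le\|\nabla E(\mathbf 0)\|/\mu$. Insert both bounds into (18), and use $\gamma/\mu=1-\alpha$ and $\nabla E(\mathbf 0)=TE(\mathbf 0)$. ∎

For the lower bound, we need a smooth map whose approximate fixed points all lie at the end of a long chain.

**Lemma A.3.** *There is an absolute constant $\tau\in(0,\frac12]$ such that, for every $N\ge3$, there is a smooth map $\varphi:\mathbb R^{N+1}\to\mathbb R^{N+1}$, with coordinates indexed by $0,\dots,N$, satisfying:*

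(a) *$\|\varphi\|_1\le1$, and $\|\partial_s\varphi\|_1,\ \|\partial_s\partial_t\varphi\|_1\lesssim1$ for all $s,t$;*

(b) *changing a coordinate $y_s$ within $(-\infty,3\tau]$ does not change $\varphi(\mathbf y)$;*

(c) *if $k\ge1$ and $y_s\le3\tau$ for all $s\ge k$, then $\varphi_s(\mathbf y)=0$ for all $s>k$;*

(d) *if $y_N\le3\tau$, then $\|\varphi(\mathbf y)-\mathbf y\|_\infty\ge3\tau$.*

**Proof.** *Step 1: a map on a fan.* Let $\mathbf e(\theta)$, $0\le\theta\le N$, interpolate the basis vectors $\mathbf e_0,\dots,\mathbf e_N$ linearly. The set
$$\mathcal K=\{r\,\mathbf e(\theta):0\le r\le1,\ 0\le\theta\le N\}$$
is the union of the triangles $\mathcal K_t=\operatorname{conv}\{\mathbf 0,\mathbf e_t,\mathbf e_{t+1}\}$. Define $F(r\mathbf e(\theta))=r'\mathbf e(\theta')$, where
$$r'=1-(1-|4r-1|)_+\min(\theta,1),\qquad
\theta'=\begin{cases}0,&r<\frac14,\\ \min\{N,(\theta+\max(4r-3,-1))_+\},&r\ge\frac14.\end{cases}$$
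At $r=\frac14$, the two cases give the same point: either $\theta\le1$ and $\theta'=0$, or $r'=0$.

For $r\le\frac14$, we have $F(\mathbf y)=(1-4\sum_{s\ge1}y_s)\mathbf e_0$. For $r\ge\frac14$, the coordinates $r,\theta$ are Lipschitz on each triangle, with absolute constants. So $F$ is uniformly Lipschitz on the triangles. Any $\mathbf y,\mathbf y'\in\mathcal K$ are joined through their coordinatewise minimum by two segments, each within a triangle, of total $\ell_1$ length $\|\mathbf y-\mathbf y'\|_1$. Hence $F$ is Lipschitz on $(\mathcal K,\ell_1)$ with an absolute constant.

The map $F$ has no fixed point with $y_N=0$:

- At the origin, $F(\mathbf 0)=\mathbf e_0$.
- If $0<r\le\frac12$, then $\theta'=\theta$ forces $\theta=0$, and then $r'=1\ne r$.
- If $r>\frac12$, then $r'=r$ forces $r=1$. Since $\theta\le N-1$, we get $\theta'=\theta+1$.

On $\mathcal K_t$ with $t\le N-2$, the displacement $\|F(\mathbf y)-\mathbf y\|_1$ does not depend on $N$. For $1\le t\le N-2$, it is the same function of $(r,\theta-t)$. Compactness of $\mathcal K_0\cup\mathcal K_1$ therefore gives an absolute $c_2>0$ with
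$$\|F(\mathbf y)-\mathbf y\|_1\ge16c_2\qquad(\mathbf y\in\mathcal K,\ y_N=0).\tag{19}$$

*Step 2: extension.* For $\mathbf y\in\mathbb R^{N+1}$, put
$$\tilde y_t=\Big((y_t)_+-\max_{|s-t|\ge2}(y_s)_+\Big)_+,\qquad\Pi(\mathbf y)=\frac{\tilde{\mathbf y}}{\max(1,\|\tilde{\mathbf y}\|_1)} .$$
The vector $\tilde{\mathbf y}$ is supported on at most two adjacent indices. Thus $\Pi$ maps into $\mathcal K$, is the identity on $\mathcal K$, and is $16$-Lipschitz from $\ell_\infty$ to $\ell_1$.

The map $g=F\circ\Pi$ has an absolute Lipschitz constant $L_1$ from $\ell_\infty$ to $\ell_1$. It depends only on the positive parts of the coordinates. Since $\theta'\le\theta+1$, it satisfies (c) with $0$ in place of $3\tau$. If $y_N\le0$, then (19) and $\Pi\circ g=g$ give
$$16c_2\le\|\Pi(g(\mathbf y))-\Pi(\mathbf y)\|_1\le16\|g(\mathbf y)-\mathbf y\|_\infty .\tag{20}$$

*Step 3: smoothing.* Take $\tau=\min\{\frac12,\ c_2/(7L_1+6)\}$. Let $\varphi(\mathbf y)=\mathbb E\,g(\mathbf y-\boldsymbol\zeta)$, where the $\zeta_s$ are independent and have a fixed smooth density supported in $[3\tau,4\tau]$.

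Then $\varphi$ is smooth, and (b) and (c) follow from the properties of $g$. For (a), use $\|g\|_1\le1$ and the Lipschitz bound, placing one derivative on the density in the second-order estimate. Finally, $\|\varphi-g\|_1\le4L_1\tau$. If $y_N\le3\tau$, applying (20) to $\mathbf y-3\tau\mathbf e_N$ gives
$$\|\varphi(\mathbf y)-\mathbf y\|_\infty\ge c_2-3\tau(L_1+1)-4L_1\tau\ge3\tau .\qquad∎$$

**Proof to (ii) of Theorem 4.3.** *Step 1: hiding the chain.* Let $N=\lceil e^{c_0d}\rceil+3$, and draw $\mathbf a_0,\dots,\mathbf a_N$ independently and uniformly from $\{-1,1\}^d$. Let $\mathcal G$ be the event that $|\mathbf a_s\cdot\mathbf a_t|\le\tau^2d$ for all $s\ne t$. By Hoeffding's inequality,
$$\Pr(\mathcal G^c)\le(N+1)^2e^{-\tau^4d/2}.\tag{21}$$

Fix a smooth $\varsigma:\mathbb R\to[-2,2]$ that is the identity on $[-1,1]$, with $|\varsigma'|\le1$ and $\varsigma''$ bounded. Define
$$y_t(\mathbf x)=\frac1d\sum_ia_{ti}\,\varsigma(x_i),\qquad\Phi(\mathbf x)=\sum_t\varphi_t(\mathbf y(\mathbf x))\,\mathbf a_t\in[-1,1]^d.\tag{22}$$
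We assume $\mathcal G$ in the rest of this step and in Step 2.

Suppose that $k$ indices have $y_t(\mathbf x)\ge3\tau$. Applying the Cauchy–Schwarz inequality to the sum of the corresponding $\mathbf a_t$ gives $3\tau k\le2\sqrt{k+\tau^2k^2}$, so $k\le\tau^{-2}$. By Lemma A.3(b), only these indices enter the chain rule for $\Phi$. Also,
$$|\partial_iy_t|\le1/d,\qquad\|\nabla y_t\|^2\le1/d,\qquad\|\nabla^2y_t\|\lesssim1/d .$$
By Lemma A.3(a), $\Phi$ is $L$-flat for an absolute constant $L$.

Next we show that
$$\|\mathbf x-\Phi(\mathbf x)\|\le\tau\sqrt d\quad\Longrightarrow\quad y_N(\mathbf x)>3\tau.\tag{23}$$
The function $\varsigma$ is $1$-Lipschitz and fixes each $\Phi_i$, so the hypothesis gives $|y_t-\mathbf a_t\cdot\Phi/d|\le\tau$. The event $\mathcal G$ gives $|\mathbf a_t\cdot\Phi/d-\varphi_t(\mathbf y)|\le\tau^2$. Hence $\|\mathbf y-\varphi(\mathbf y)\|_\infty<3\tau$, and Lemma A.3(d) proves (23).

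*Step 2: a small Caputo gradient reveals the end of the chain.* Let $\delta=c_3\Delta$, where $c_3\le c_1/L$ is a small absolute constant fixed below. We require $c_0\le c_3\tau/24$. Then $d\ge2/\delta^2$, and Lemma A.2 applies to the error (14).

By (15), the continuous map $\mathbf w\mapsto\mathbf 1+TG(\mathbf w)$ sends $[\frac78,\frac98]^d$ into itself. Brouwer's theorem gives an $\alpha$-order stationary point there.

Suppose that $\|TE(\mathbf w)\|\le c_0\Delta\|TE(\mathbf 0)\|$, and put $\mathbf R=TE(\mathbf w)/(a\mu)$. By (15), $\|TE(\mathbf 0)\|\le2a\mu\sqrt d$, so
$$\|\mathbf R\|\le\tau\delta\sqrt d/12.\tag{24}$$
We estimate $x_i-\Phi_i(\mathbf x)$ in two cases.

**Case 1:** $|w_i-1|>\frac14$. By (15), $|R_i|\ge|w_i-1|/2>\frac18$. By (24), there are at most $64\|\mathbf R\|^2\le\delta^2d/2$ such indices. Lemma A.2 therefore gives $TG(\mathbf w)=TG_0(\mathbf w)$. Also $|x_i|\ge1\ge|\Phi_i|$, so
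$$|x_i-\Phi_i|\le2|x_i|\le4|R_i|/\delta .$$

**Case 2:** $|w_i-1|\le\frac14$. Average (16) along the segment in (2). On this segment, $x_i$ changes by at most $2/\delta$, so $\Phi_i$ changes by at most $2L/(\delta d)\le L\delta$. The sum in (16) has at most $\delta^2d$ nonzero terms, so it is $\lesssim\delta^2/(1-\alpha)$. By (13), $|T\psi(w_i)-1|\lesssim\delta|x_i|/(1-\alpha)$. Since $\delta/(1-\alpha)\le c_3$, there is an absolute constant $C$, independent of $c_3$, with
$$\big|T_iG(\mathbf w)/\delta-\Phi_i\big|\le Cc_3(1+|x_i|)\le Cc_3\big(2+|x_i-\Phi_i|\big).$$
Fix $c_3$ so that also $Cc_3\le\tau/8$. As $R_i/\delta=x_i-T_iG/\delta$, we obtain
$$|x_i-\Phi_i|\le2|R_i|/\delta+\tau/2 .$$

The two cases and (24) give $\|\mathbf x-\Phi(\mathbf x)\|\le(\tau/3+\tau/2)\sqrt d$. By (23), on $\mathcal G$,
$$\|TE(\mathbf w)\|\le c_0\Delta\|TE(\mathbf 0)\|\quad\Longrightarrow\quad y_N(\mathbf x)>3\tau.\tag{25}$$

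*Step 3: each query reveals at most one new link.* Fix the random seed of the algorithm. Let $E^{(k)}$ be defined by (14) and (22), with $\mathbf a_s$ replaced by zero for all $s>k$. Consider the simulated run in which the $k$th query, $k\ge1$, is answered using $E^{(k)}$. On inconsistent answers, the algorithm may be continued in any fixed way.

In this run, the $k$th query $\mathbf w^k=\mathbf 1+\delta\mathbf x^k$ depends only on $\mathbf a_0,\dots,\mathbf a_{k-1}$. For $s\ge k$, Hoeffding's inequality gives
$$\Pr\big(y_s(\mathbf x^k)>\tau\big)\le e^{-\tau^2d/8}.$$
There are at most $N$ queries. So, outside an event of probability at most $N^2e^{-\tau^2d/8}$,
$$y_s(\mathbf x^k)\le\tau\qquad\text{for every query }k\text{ and all }k\le s\le N.\tag{26}$$

Assume (26). Changing one coordinate changes each $y_s$ by at most $4/d$, and $4/d\le\tau$ when $c_0$ is small. Hence $y_s<3\tau$ for all $s\ge k$, on an open set containing all coordinate lines through $\mathbf w^k$. By Lemma A.3(b) and (c), $E=E^{(k)}$ on that set. By induction on $k$, the simulated run is the true run on $E$.

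If $\mathcal G$ also holds, then (25) and (26) show that no query reaches the stated accuracy. By (21) and $\tau\le\frac12$, the probability that $\mathcal G$ or (26) fails is at most
$$2(N+1)^2e^{-\tau^4d/2}\le72\,e^{(2c_0-\tau^4/2)d}\le e^{-c_0d}.$$
The last inequality holds for a sufficiently small absolute $c_0$, because $d\ge c_0^{-2}$.

Finally, average over the seed. By Fubini's theorem, there is a fixed choice of $\mathbf a_0,\dots,\mathbf a_N$ in $\mathcal G$ for which the algorithm fails with probability at least $1-e^{-c_0d}$. The corresponding $E$ belongs to $\mathcal F_{d,\kappa}$ and has the required properties. ∎
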